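# Order-optimal worst-case stability margins for relay networks with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case stability margin that link-wise integral quadratic constraints can certify is determined, up to an absolute constant, for networks whose wiring may be chosen. The setting comprises $n$ scalar linear agents of gain at most $a\in[1/2,1)$, coupled through a real matrix of norm at most one. The coupling may be realized through linear relays, but every link carries a gain-bounded relative error, and margins must hold for all admissible agents. Every such matrix has an exact realization for which link-wise conditions certify a margin of order $(1-a)/\log n$. For an explicit matrix, no realization has a true margin of higher order, whatever its size, dynamics, or feedback structure. The general construction uses exponentially many relays, while $O(n\log n)$ suffice for the explicit matrix.

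## I. Introduction

Stability certificates for large networks are often assembled from small pieces, using dissipativity [1], [2] or integral quadratic constraints (IQCs) [3]–[5]. Mariano and Cantoni [6] consider single-output agents joined by links that are uncertain relative to the unity link, and give a certificate with one condition per link. They leave the reduction of its conservativeness for future work.

The question addressed here is how large a margin such conditions can certify. The decomposition is optimized together with the wiring, which is possible because [6] places no restriction on the graph. Specifically, $n$ agents of gain at most $a<1$ are to be coupled through a real matrix $K$ with $\|K\|\le1$. Any network of linear relays may be used, provided it reproduces $K$ when the links are ideal. All links, including those between relays, have gain-bounded errors.

It is shown that every $K$ has a wiring, in general of exponential size, for which link-wise conditions certify the margin
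$$\frac{\ln(1/a)}{3\lceil\log_2n\rceil+14}$$
for all admissible agents. For $a\ge 1/2$, no wiring and no method of analysis can improve the worst case by more than a constant factor. For fixed $a$ and large $n$, one explicit matrix $K_n$ has the following margins.

| Wiring of $K_n$ | Margin certified link-wise | True margin |
|---|---|---|
| Direct, without relays | $0$ | $O(n^{-1/2})$ |
| Best possible | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ |

The closest work in control keeps the network fixed. Links are replaced by neighbourhoods in [7], and limits caused by the information available to a certificate are studied in [8]. The limit obtained below applies to the true margin of every realization.

Several tools are borrowed from elsewhere. The limit rests on a map and an inequality of Kalton and Peck [9]. It is expressed through the matrix entropy with which Ailon bounds the number of gates in well-conditioned Fourier circuits [10], although here there is no conditioning hypothesis and feedback is allowed. The construction adapts the encoding of vectors as linear forms in Gaussian variables. This encoding is classical in Banach space theory [11], as is the accompanying dyadic doubling [12], and Gaussian encodings underlie recent shallow quantum circuits for arbitrary unitaries [13], [14]. Those works do not concern stability certificates. To obtain an exact realization with a link-wise certificate, the encoding is embedded in a nearly lossless ladder, in the spirit of low-sensitivity filters [15].

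Section II collects preliminaries, and Section III sets out the model and the two margins. Limits on these margins are derived in Section IV. The construction and the main theorem follow in Section V, and Section VI concludes.

## II. Preliminaries

### A. Basic notation

The integers from $i$ to $j$ form the set $[i:j]$. The imaginary unit is $\mathrm i$, the coordinate vectors are $e_k$, and $\mathbf 1$ is a vector of ones. The transpose, without conjugation, is $M'$, and the adjoint is $M^*$. Euclidean and induced norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The matrix of entrywise moduli is $|M|$, so that $\||M|\|\le\|M\|_F$.

A real, possibly tall, matrix $T$ is called a *stage* if $T'T=I$ and $\||T|\|\le\sqrt2$. Every isometry with at most two nonzero entries per row is a stage, since $\||T|x\|^2\le2\sum_{i,j}T_{ij}^2x_j^2=2\|x\|^2$.

### B. Signals and systems

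The space of square integrable signals on $[0,\infty)$ is $\mathbf L_2$. Stable proper real-rational transfer functions form the set $\mathbf{RH}_\infty$, and are identified with operators on $\mathbf L_2$. As in [6], an interconnection is *stable* if it is well-posed and has finite gain from its disturbances.

### C. Two inequalities

The Kalton–Peck map $\Omega:\mathbb C^q\to\mathbb C^q$ is given by $\Omega(x)_k:=x_k\ln(\|x\|/|x_k|)$, with value zero when $x_k=0$. Let
$$\omega(b,c):=\Omega(b)'c-b'\Omega(c).$$

**Lemma 1.** *For all $b,c\in\mathbb C^q$:*

*i) $|\omega(b,c)|\le\|b\|\|c\|/\sqrt2$;*

*ii) if $\xi_1,\dots,\xi_q$ are independent and uniform on the unit circle, then $\mathbb E|(b'\xi)(c'\xi)|\ge\|b\|\|c\|/\sqrt8$.*

The proof is deferred to the Appendix.

## III. Networked system model

Let $(\mathcal V,\mathcal E)$ be a finite simple graph without isolated vertices. The agents $[1:n]\subset\mathcal V$ are *terminals*, and the others are *relays*. For $\{i,j\}\in\mathcal E$, let $z_{ij}$ be the signal that $i$ receives from $j$. The network is
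$$z_{ij}=R_{ij}(y_j)+d_{ij},\qquad y_i=h_i\sum_jW_{ij}z_{ij}.\tag{1}$$
Here $R_{ij}$ is the link, $d_{ij}$ is a disturbance, and $W_{ij}\in\mathbf{RH}_\infty$ is a weight. Weights vanish off the edge set, and may vanish on it. Relays have $h_i=1$. The terminal dynamics are *admissible* if $h_i\in\mathbf{RH}_\infty$ and $\|h_i\|\le a$, where $a\in(0,1)$ is given. This is the model of [6], with agent $i$ equal to the row $(h_iW_{ij})_j$.

The graph and the matrix $W$ together form a *wiring*. With subscripts $t$ and $r$ for terminals and relays, the wiring *realizes* $K\in\mathbb R^{n\times n}$ if $(I-W_{rr})^{-1}$ has entries in $\mathbf{RH}_\infty$ and
$$W_{tt}+W_{tr}(I-W_{rr})^{-1}W_{rt}=K.\tag{2}$$
Only $\|K\|\le1$ is considered. The network with ideal links $R_{ij}=1$ is then stable by the small-gain theorem, so [6, Assumption 1] holds.

Now treat $z=(z_{ij})$ as a free vector of $\mathbf L_2$ signals. Let $z_i:=(z_{ij})_j$, define $y$ by the second equation in (1), and put $u_{ij}:=z_{ij}-y_j$. For multipliers $\lambda_{ij}>0$, the bounds $\|R_{ij}-1\|\le\rho$ lead to the form
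$$Q(z):=\sum_{(i,j)}\lambda_{ij}\big(\rho^2\|y_j\|^2-\|u_{ij}\|^2\big),\tag{3}$$
where the sum runs over both orientations of each edge.

**Definition 1.** A *link-wise certificate at level* $\rho>0$ consists of multipliers $\lambda_{ij}>0$, a number $\epsilon>0$, and bounded quadratic forms $Q_{\{i,j\}}(z_i,z_j)$, one per edge, that sum to $Q$ and satisfy
$$Q_{\{i,j\}}(z_i,z_j)\le-\epsilon\big(\|z_{ij}\|^2+\|z_{ji}\|^2\big).\tag{4}$$

**Remark 1.** This is [6, Lemma 3] with link-local data. In the notation used there, take $\Phi_{1,j}=\rho^2\sum_i\lambda_{ij}$, $\Phi_2=0$, $\Phi_3=-\mathrm{diag}(\lambda)$, $W_k=\widehat B_k$, and $Z_k=\widehat B_k\Phi_3\widehat B_k$. For the $k$-th edge $\{i,j\}$, define $X_k$ by
$$\langle z,X_kz\rangle=Q_{\{i,j\}}-2\langle z,\Xi_2L_kz\rangle-\langle L_kz,Z_kL_kz\rangle .$$
Then $X_k$ involves only $z_i$ and $z_j$, and the two coupling conditions of that lemma hold with equality. By [6, Theorems 1 and 2], a certificate implies stability for all causal links with $\|R_{ij}-1\|\le\rho$. These may be nonlinear and time-varying, subject to the well-posedness hypothesis made there.

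**Remark 2.** Some freedom in $X_k$ is needed. Consider the particular choice in [6, Proposition 1], with the multipliers above, and let $l\ne j$ be another neighbour of $i$. The form for $\{i,j\}$ then has no term quadratic in $z_{il}$, while its cross term between $z_{il}$ and $z_{ji}$ is a nonzero multiple of $\langle h_iW_{il}z_{il},z_{ji}\rangle$. Semidefiniteness of all these forms therefore forces every agent with two or more neighbours to be zero.

Two margins are associated with a wiring.

- The *link-wise margin* $\rho_{\rm lw}(W,a)$ is the supremum of the levels at which a link-wise certificate exists for all admissible terminal dynamics. It is zero if there is no such level.
- The *true margin* $\rho_{\rm true}(W,a)$ is the supremum of the $\rho\geq0$ for which (1) is stable for all strictly proper admissible terminal dynamics and all strictly proper $R_{ij}-1\in\mathbf{RH}_\infty$ of gain at most $\rho$.

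Well-posedness is automatic for strictly proper errors, so $\rho_{\rm lw}\le\rho_{\rm true}$. An upper bound on $\rho_{\rm true}$ also applies to every larger class of agents or links.

## IV. Robust stability analysis

The limits in this section concern a ring of terminals. Let $U\in\mathbb R^{q\times q}$ be orthogonal, $n\ge3q+1$, and $w:=q^{-1/2}\mathbf 1$. Choose a terminal $o$, and disjoint sets $I_1,I_2,I_3$ of $q$ further terminals each. The matrix $K[U]$ has the blocks
$$K_{I_1,o}=w,\quad K_{I_2,I_1}=U,\quad K_{I_3,I_2}=U',\quad K_{o,I_3}=w',\tag{5}$$
and is zero elsewhere. Its norm is one. The entropy of $U$ is
$$\mathrm{Ent}(U):=\frac1q\sum_{i,j}U_{ij}^2\ln\frac1{U_{ij}^2}.$$

Throughout this section, $W$ stands for the complex matrix $W(\mathrm i)$. For complex $\delta=(\delta_{ij})$, let $W^\delta_{ij}:=(1+\delta_{ij})W_{ij}$, and let $K(\delta)$ be the left side of (2) evaluated at $W^\delta$.

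**Lemma 2.** *Let $\rho<\rho_{\rm true}(W,a)$, and $|\delta_{ij}|\le\rho$ for all $i,j$. Then $I-W_{rr}^\delta$ is invertible, and $\det(I-\Lambda K(\delta))\ne0$ for every complex diagonal $\Lambda$ with $\|\Lambda\|\le a$.*

*Proof.* Every $v\in\mathbb C$ is the value at $s=\mathrm i$ of a strictly proper element of $\mathbf{RH}_\infty$ with gain $|v|$, namely
$$\pm|v|\,\frac{2s}{(s+1)^2}\,\frac{c-s}{c+s}$$
for a suitable sign and $c\ge0$. Realize the entries of $\Lambda$ and $\delta$ in this way. The resulting network is stable, so $I-(\Lambda\oplus I)W^\delta$ is nonsingular. Taking $\Lambda=0$ gives the first claim, and a Schur complement gives the second. ∎

Define
$$B:=\begin{bmatrix}I\\(I-W_{rr})^{-1}W_{rt}\end{bmatrix},\qquad C:=\begin{bmatrix}I&W_{tr}(I-W_{rr})^{-1}\end{bmatrix}.$$
Differentiation of (2) gives
$$\frac{\partial K}{\partial\delta_{ij}}(0)=W_{ij}\,C_{(\cdot,i)}B_{(j,\cdot)}.\tag{6}$$
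For a wiring of $K[U]$, attach to each agent $i$ the vectors
$$b_i:=(B_{(i,I_1)})',\qquad c_i:=U'C_{(I_2,i)}$$
in $\mathbb C^q$. They describe how $I_1$ influences agent $i$, and how agent $i$ influences $I_2$. The next lemma bounds the total sensitivity of any wiring from below.

**Lemma 3.** *Every wiring that realizes $K[U]$ satisfies*
$$\Sigma:=\sum_{i,j}|W_{ij}|\,\|b_j\|\,\|c_i\|\ge\frac{q\,\mathrm{Ent}(U)}{\sqrt8}.$$

*Proof.* By the definitions of $B$ and $C$, each relay $k$ satisfies
$$\sum_jW_{kj}b_j=b_k,\qquad\sum_iW_{ik}c_i=c_k.\tag{7}$$
For a terminal $k$, the vector $b_k$ is zero or a coordinate vector, so $\Omega(b_k)=0$. For a terminal $k\notin I_2$, one has $c_k=0$. For $k\in I_2$, both $c_k$ and $\sum_jW_{kj}b_j$ equal the transpose of the corresponding row of $U$, the latter by (2). Therefore,
$$\begin{aligned}\sum_{i,j}W_{ij}\,\omega(b_j,c_i)&=\sum_j\Omega(b_j)'\sum_iW_{ij}c_i-\sum_i\Big(\sum_jW_{ij}b_j\Big)'\Omega(c_i)\\&=\sum_{k\text{ relay}}\omega(b_k,c_k)-\frac q2\,\mathrm{Ent}(U).\end{aligned}$$
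By Lemma 1 i), the left side has modulus at most $\Sigma/\sqrt2$. So does the sum over relays, because (7) gives $\|b_k\|\le\sum_j|W_{kj}|\|b_j\|$. Hence $q\,\mathrm{Ent}(U)/2\le\sqrt2\,\Sigma$. ∎

It remains to find terminal dynamics that expose this sensitivity in a loop of gain close to one.

**Proposition 1.** *If $\mathrm{Ent}(U)>0$, then every wiring that realizes $K[U]$ satisfies*
$$\rho_{\rm true}(W,a)\le\frac{8(a^{-4}-a^4)}{\mathrm{Ent}(U)}.$$

*Proof.* Let $0<\rho<\rho_{\rm true}(W,a)$ and $K=K[U]$. Take $\zeta,\xi_1,\dots,\xi_q$ on the unit circle. Let $\Lambda$ be diagonal, with entries $a\zeta\xi_k$ on $I_1$, $a\bar\zeta$ on $I_2$, $a\bar\xi_k$ on $I_3$, and zero elsewhere. The loop opened at $o$ has gain
$$G(\delta):=e_o'K(\delta)(I-\Lambda K(\delta))^{-1}e_o.$$
By Lemma 2, $G$ is analytic on the polydisc $|\delta_{ij}|\le\rho$. Applying that lemma to $\Lambda+ve_oe_o'$ gives $1-vG(\delta)\ne0$ for all $|v|\le a$. Thus, $|aG|<1$ on the polydisc.

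Set $x:=(I-\Lambda K)^{-1}e_o$ and $\mu:=(I-\Lambda K')^{-1}e_o$. Following the ring in each direction gives $x_o=\mu_o=1$ and
$$\begin{aligned}x_{I_1}&=a\zeta\xi/\sqrt q,&x_{I_2}&=a^2U\xi/\sqrt q,&x_{I_3}&=a^3w,\\ \mu_{I_3}&=a\bar\xi/\sqrt q,&\mu_{I_2}&=a^2\bar\zeta U\bar\xi/\sqrt q,&\mu_{I_1}&=a^3w,\end{aligned}$$
with all other entries zero. In particular, $G(0)=a^3$.

Let $G_{ij}:=\partial G/\partial\delta_{ij}$ at zero. Choose unimodular $\delta^\circ_{ij}$ with $\delta^\circ_{ij}G_{ij}=|G_{ij}|$. The Schwarz–Pick lemma, applied to $v\mapsto aG(v\rho\delta^\circ)$, yields
$$a\rho\sum_{i,j}|G_{ij}|\le1-a^8.\tag{8}$$

On the other hand, (6) gives $G_{ij}=W_{ij}(\mu'C_{(\cdot,i)})(B_{(j,\cdot)}x)$. Only $\mu_{I_2}$ and $x_{I_1}$ depend on $\zeta$, so
$$G_{ij}=W_{ij}\Big(\alpha_i+\frac{a^2\bar\zeta}{\sqrt q}\,c_i'\bar\xi\Big)\Big(\tilde\alpha_j+\frac{a\zeta}{\sqrt q}\,b_j'\xi\Big),$$
with $\alpha_i$ and $\tilde\alpha_j$ independent of $\zeta$. Conjugating the first bracket preserves the modulus. It also turns the product of the brackets into a polynomial in $\zeta$, in which $\zeta^2$ has coefficient $a^3(\bar c_i'\xi)(b_j'\xi)/q$. The mean modulus of a polynomial on the unit circle is at least the modulus of each coefficient.

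Now let $\zeta,\xi_1,\dots,\xi_q$ be independent and uniform. Averaging first over $\zeta$, and then using Lemmas 1 ii) and 3, gives
$$\mathbb E\sum_{i,j}|G_{ij}|\ge\frac{a^3\,\Sigma}{q\sqrt8}\ge\frac{a^3\,\mathrm{Ent}(U)}8.$$
Since (8) holds for every $\zeta$ and $\xi$, the claim follows. ∎

For $n\ge7$, let $q$ be the largest power of two with $3q+1\le n$, so that $q\ge\max\{2,n/6\}$. Define
$$K_n:=K[U_q],\qquad U_q:=\frac1{\sqrt q}\begin{bmatrix}1&1\\1&-1\end{bmatrix}^{\otimes\log_2q}.$$
Then $\mathrm{Ent}(U_q)=\ln q$. Without relays, this matrix falls well short of the limit in Proposition 1.

**Proposition 2.** *The direct wiring $W=K_n$ has $\rho_{\rm true}\le a^{-2}q^{-1/2}$. If $a^4q\ge1$, then it has $\rho_{\rm lw}=0$.*

*Proof.* Take $\Lambda=aI$. Put $\delta_{ij}=t\,\mathrm{sign}(W_{ij})$ on the two blocks equal to $U_q$, and zero elsewhere. Each of these blocks becomes $U_q+t\sqrt q\,ww'$. Since $U_qw=e_1$, the gain around the ring is $a^4(1+2t+qt^2)$. This equals one for some $t\in(0,a^{-2}q^{-1/2})$, so Lemma 2 gives the first claim.

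Next, suppose a link-wise certificate exists for $h_i=a$, and extend its forms to Hermitian forms on complex signals. Choose unimodular $s_{ij}=\bar s_{ji}$. Only $Q_{\{i,j\}}$ couples $z_i$ to $z_j$, so its cross term is that of $Q$. Hence
$$\sum_{\{i,j\}}Q_{\{i,j\}}(z_i,s_{ij}z_j)=\sum_{(i,j)}\lambda_{ij}\big(\rho^2\|y_j\|^2-\|z_{ij}-s_{ij}y_j\|^2\big).$$
The left side is at most $-\epsilon\|z\|^2$ by (4). Therefore, the equations $z_{ij}=s_{ij}y_j$ have no nonzero solution.

However, at most one of $W_{ij}$ and $W_{ji}$ is nonzero, so the phases on the nonzero weights can be chosen freely. Use them to make both $U_q$ blocks entrywise positive. Give half of the links from $o$ to $I_1$ the phase $e^{\mathrm i\theta}$, and the other half $e^{-\mathrm i\theta}$. The gain around the ring is then $a^4q\cos\theta$, which equals one for some $\theta$. A nonzero solution results, which is a contradiction. ∎

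## V. Main result: Order-optimal margins

The limit in Proposition 1 is matched below in three steps. The first is a comparison test of the classical diagonal dominance type, with terms that cancel across the network as in [1], [2]. Its key feature is that a skew-symmetric coupling is charged only in proportion to $\rho$.

**Lemma 4.** *Let $\rho>0$, $p_i>0$, and $A_{ij}:=p_ih_iW_{ij}$. On each edge, let $\alpha_{ij}\ge\|A_{ij}\|$ and $\sigma_{ij}=\sigma_{ji}\ge\|A_{ij}+A_{ji}^*\|$, and set*
$$\Gamma_{ij}:=\tfrac12(\sigma_{ij}+\rho\alpha_{ij}+\rho\alpha_{ji}),$$
*with $\Gamma_{ij}:=0$ off the edge set. If $\mathrm{diag}(p)-\Gamma\succ0$, then there is a link-wise certificate at level $\rho$.*

*Proof.* The non-negative symmetric matrix $\mathrm{diag}(p)^{-1/2}\,\Gamma\,\mathrm{diag}(p)^{-1/2}$ has spectral radius below one, by the Perron–Frobenius theorem. A Neumann series then shows that $\psi:=(\mathrm{diag}(p)-\Gamma)^{-1}\mathbf 1$ is entrywise positive. With $t_{ij}:=\psi_j/\psi_i$, it follows that $p_i>\sum_j\Gamma_{ij}t_{ij}$. Split $p_i=\sum_jp_{ij}$ over the neighbours of $i$ so that $p_{ij}>\Gamma_{ij}t_{ij}$.

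For $\theta>0$, put $\lambda_{ij}:=(\alpha_{ij}+\theta)t_{ji}/(2\rho)$. Let $Q_{\{i,j\}}:=F_{ij}+F_{ji}$, where
$$F_{ij}:=\lambda_{ij}\big(\rho^2\|y_j\|^2-\|u_{ij}\|^2\big)+\langle y_i,A_{ij}z_{ij}\rangle-p_{ij}\|y_i\|^2.$$
These forms sum to $Q$, because $\sum_jA_{ij}z_{ij}=p_iy_i$.

Substitute $z_{ij}=y_j+u_{ij}$. Since $t_{ij}t_{ji}=1$,
$$\begin{aligned}\langle y_i,(A_{ij}+A_{ji}^*)y_j\rangle&\le\tfrac12\sigma_{ij}\big(t_{ij}\|y_i\|^2+t_{ji}\|y_j\|^2\big),\\ \langle y_i,A_{ij}u_{ij}\rangle&\le\tfrac12\alpha_{ij}\big(\rho t_{ij}\|y_i\|^2+\rho^{-1}t_{ji}\|u_{ij}\|^2\big).\end{aligned}$$
Thus, $Q_{\{i,j\}}$ is at most
$$\Big(\big(\Gamma_{ij}+\tfrac12\rho\theta\big)t_{ij}-p_{ij}\Big)\|y_i\|^2-\frac{\theta t_{ji}}{2\rho}\|u_{ij}\|^2$$
plus the same expression with $i$ and $j$ exchanged. For small $\theta$, all four coefficients are negative on every edge. Then (4) follows from $\|z_{ij}\|^2\le2\|y_j\|^2+2\|u_{ij}\|^2$. ∎

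The second step realizes a product of stages by skew-symmetric couplings. Each stage is applied forwards, and its negative transpose is applied backwards.

**Lemma 5.** *Let $\ell\ge1$ and $\rho:=\ln(1/a)/(3\ell+11)$. Suppose $K=\tilde V'MV$, where $V$ and $\tilde V$ are products of $\ell$ stages, and $\||M|\|\le1+\rho$. Then $K$ is realized by a static wiring with $\rho_{\rm lw}\ge\rho$. This wiring has $2n$ relays, plus one for each row of each stage in the two products.*

*Proof.* Define
$$\beta:=e^{-\sqrt2\rho},\quad\eta:=\beta^{-1}-\beta,\quad\tau:=\frac{\beta^\ell}{\beta+\beta^{-1}},\quad\gamma:=e^{-2\rho},\quad\kappa:=(2\beta\gamma\tau)^{-2}.$$
Note that $\eta>2\sqrt2\rho$ and $2\beta\tau\ge\beta^{\ell+2}$. Consequently,
$$(1+\rho)^2\gamma\le1,\qquad(1+\rho)a\kappa\le a\,e^{\rho(5+\sqrt2(2\ell+4))}\le1.\tag{9}$$

*The wiring.* Write $V=T_\ell\cdots T_1$. Introduce layers of relays with outputs $x=(x_0,\dots,x_\ell)$, sized so that $T_l$ maps layer $l-1$ to layer $l$. Let $J_l$ be the inclusion of layer $l$. Let $S$ be the skew-symmetric matrix whose only nonzero blocks are $S_{l,l-1}=T_l$ and $S_{l-1,l}=-T_l'$. Let $D$ be diagonal, equal to $\eta+\beta=\beta^{-1}$ on layers $0$ and $\ell$, and to $\eta$ on the others. Define $\tilde x,\tilde J_l,\tilde S,\tilde D$ from $\tilde V$ in the same way.

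The weights are specified by the ideal network equations
$$\begin{aligned}Dx&=Sx+2\beta\gamma J_0y_t,\\ \tilde D\tilde x&=-\tilde S\tilde x+2\beta\gamma\tilde J_\ell Mx_\ell,\\ y_t&=\kappa\,\mathrm{diag}(h_1,\dots,h_n)\,\tilde x_0.\end{aligned}\tag{10}$$

*Realization.* The matrices $D-S$ and $\tilde D+\tilde S$ have positive definite symmetric parts, so the relay equations are uniquely solvable. Since $T_l'T_l=I$, substitution shows that $(D-S)x=J_0f$ is solved by
$$x_l=\frac{\beta^l}{\beta+\beta^{-1}}\,T_l\cdots T_1f,\qquad l\in[0:\ell].$$
Hence $J_\ell'(D-S)^{-1}J_0=\tau V$. Transposing the same identity for $\tilde V$ gives $\tilde J_0'(\tilde D+\tilde S)^{-1}\tilde J_\ell=\tau\tilde V'$. The realized matrix is therefore $\kappa(2\beta\gamma\tau)^2\tilde V'MV=K$.

*Certificate.* In Lemma 4, take $p_i=2\beta$ at terminals, and the diagonal entries of $D$ and $\tilde D$ at relays. Within each ladder, $A$ is skew-symmetric, so one may take $\sigma_{ij}=0$. The corresponding parts of $\Gamma$ are $\rho|S|$ and $\rho|\tilde S|$, each of norm at most $2\sqrt2\rho$.

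The remaining edges form three one-way blocks: from $y_t$ to $x_0$, from $x_\ell$ to $\tilde x_\ell$, and from $\tilde x_0$ to $y_t$. On these, take $\sigma_{ij}=\alpha_{ij}$ and $\alpha_{ji}=0$, with $(\alpha_{ij})$ equal to $2\beta\gamma I$, $2\beta\gamma|M|$, and $2\beta a\kappa I$, respectively. By (9), each of these matrices has norm at most $2\beta/(1+\rho)$.

For a real vector $v=(y_t,x,\tilde x)$, let
$$N(v):=2\|y_t\|^2+\|x_0\|^2+\|x_\ell\|^2+\|\tilde x_0\|^2+\|\tilde x_\ell\|^2.$$
Then
$$\begin{aligned}v'\Gamma v&\le2\sqrt2\rho\big(\|x\|^2+\|\tilde x\|^2\big)+\beta N(v),\\ v'\mathrm{diag}(p)v&=\eta\big(\|x\|^2+\|\tilde x\|^2\big)+\beta N(v).\end{aligned}$$
So $v'(\mathrm{diag}(p)-\Gamma)v>0$ if $(x,\tilde x)\ne0$. If only $y_t$ is nonzero, the same holds because $v'\Gamma v=0$. Lemma 4 thus applies for all admissible terminal dynamics. ∎

The third step shows that logarithmically many stages suffice for every contraction. It uses the Gaussian encoding credited in Section I.

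**Lemma 6.** *Let $K\in\mathbb R^{n\times n}$ with $\|K\|\le1$, let $\rho>0$, and let $\ell:=\lceil\log_2n\rceil+1$. Then $K=V'MV$, where $V$ is a product of $\ell$ stages and $\||M|\|\le1+\rho$. Each stage has at most $\exp(O(n\ln(2+n/\rho)))$ rows.*

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and $\nu:=\rho/(2n)$. Choose a finite-valued quantizer $\varphi$, odd and nonzero almost everywhere, such that
$$\mathbb E\varphi(g_1)^2=1,\qquad\mathbb E(\varphi(g_1)-g_1)^2\le\nu^2.$$
Uniform rounding, followed by saturation and normalization, achieves this with $O(1+\nu^{-2})$ values. The variables $X_k:=\varphi(g_k)$ are independent and symmetric.

For nonempty $J\subset[1:n]$, let $\mathcal F_J$ be the space of odd real functions of $X_J$, with inner product $\mathbb E[f\tilde f]$. It has an orthonormal basis with one element for each pair $\pm\xi$ of values of $X_J$, namely
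$$\chi_\xi:=\frac{1_{\{X_J=\xi\}}-1_{\{X_J=-\xi\}}}{\sqrt{2\,\mathbb P(X_J=\xi)}}.$$
The coordinate of $f$ along $\chi_\xi$ is a multiple of $f(\xi)$.

Choose partitions $\mathcal P_1,\dots,\mathcal P_\ell$ of $[1:n]$, starting with singletons and ending with the whole set, such that each block of $\mathcal P_{l+1}$ is a union of at most two blocks of $\mathcal P_l$. Layer $l\geq1$ is $\bigoplus_{J\in\mathcal P_l}\mathcal F_J$. Let $T_1$ send $x\in\mathbb R^n$ to $(x_kX_k)_k$. Let $T_{l+1}$ add the functions attached to blocks that are merged.

Odd functions of disjoint blocks are independent with mean zero, and hence orthogonal. So each $T_l$ is an isometry. A value of a sum involves one value of each summand, so each row of $T_l$ has at most two nonzero entries. Thus, every $T_l$ is a stage of the stated size, and $V:=T_\ell\cdots T_1$ sends $x$ to the function $x'X$.

With an independent copy $g^\circ$ of $g$, let $\tilde g:=Kg+(I-KK')^{1/2}g^\circ$. This is a standard Gaussian vector with $\mathbb E[\tilde gg']=K$. Put $\tilde X_k:=\varphi(\tilde g_k)$, and define a matrix on the last layer by
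$$(M_0)_{\xi\zeta}:=\mathbb E[\chi_\xi(\tilde X)\chi_\zeta(X)].$$
The functions $|\chi_\xi|$ have unit norm and disjoint supports. Hence, for non-negative unit vectors $s$ and $t$,
$$s'|M_0|t\le\mathbb E\Big[\sum_\xi s_\xi|\chi_\xi(\tilde X)|\,\sum_\zeta t_\zeta|\chi_\zeta(X)|\Big]\le1.$$
That is, $\||M_0|\|\le1$.

Further, $V'M_0V=\mathbb E[\tilde XX']$. By the Cauchy–Schwarz inequality, each entry of $E:=K-V'M_0V$ has modulus at most $2\nu$, so $\|E\|_F\le\rho$. Set $M:=M_0+VEV'$. Then $V'MV=K$, and $\||M|\|\le1+\|VEV'\|_F\le1+\rho$. ∎

**Theorem 1.** *Let $n\ge7$ and $a\in(0,1)$, and let $q$ be the largest power of two with $3q+1\le n$.*

*i) Every $K\in\mathbb R^{n\times n}$ with $\|K\|\le1$ is realized by a static wiring, with at most $\exp(O(n\ln\frac n{1-a}))$ relays, for which*
$$\rho_{\rm lw}(W,a)\ge\frac{\ln(1/a)}{3\lceil\log_2n\rceil+14}.$$

*ii) Every wiring that realizes $K_n$ satisfies*
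$$\rho_{\rm true}(W,a)\le\frac{8(a^{-4}-a^4)}{\ln q}.$$

*iii) For $K_n$, the bound in i) is met with $O(n\log n)$ relays and edges.*

*In particular, uniformly in $n\ge7$ and $a\in[1/2,1)$,*
$$\inf_{\|K\|\le1}\ \sup_{W\text{ realizes }K}\rho_{\rm lw}(W,a)\qquad\text{and}\qquad\inf_{\|K\|\le1}\ \sup_{W\text{ realizes }K}\rho_{\rm true}(W,a)$$
*are both $\Theta\big((1-a)/\log n\big)$.*

*Proof.* Part i) follows from Lemmas 5 and 6, with $\ln(1/a)\ge1-a$ used for the count. Part ii) is Proposition 1 with $U=U_q$.

For iii), write $K_n=MV$. Here $V$ applies $U_q$ on $I_1$ and on $I_2$, and is the identity elsewhere, while $M:=K[I_q]$. The matrix $M$ is non-negative, with norm one and $4q$ nonzero entries. By the Kronecker structure of $U_q$, the matrix $V$ is a product of $\log_2q$ orthogonal matrices with at most two nonzero entries per row. Apply Lemma 5 with $\ell=\log_2q$ and with $\tilde V$ a product of identities.

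The final statement follows from $\rho_{\rm lw}\le\rho_{\rm true}$ and $q\ge\max\{2,n/6\}$, since both $\ln(1/a)$ and $a^{-4}-a^4$ are comparable to $1-a$ on $[1/2,1)$. ∎

**Remark 3.** Each condition produced by Lemma 4 involves only the four scalar signals $y_i,y_j,z_{ij},z_{ji}$, however large the degrees are. For the wiring (10), the constants $p_i$, $p_{ij}$, and $\lambda_{ij}$ are fixed at the design step and do not depend on the terminal dynamics.

## VI. Conclusions

For gain-bounded agents coupled through a static contraction, with the wiring free to be chosen, link-wise conditions attain the best possible worst-case margin up to an absolute constant. For $a\in[1/2,1)$, that margin is of order $(1-a)/\log n$. Larger neighbourhoods, richer multipliers, centralized analysis, and further relays cannot remove the logarithm.

The optimality is over the worst case of $K$ and of the terminal dynamics, and is not claimed matrix by matrix. The constants in the two bounds are far apart. The general wiring is exponentially large, and it is not determined here whether polynomially many relays can give the same order for every $K$.

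## Appendix

*Proof of Lemma 1.* Part i) is the estimate of [9] with an explicit constant. By homogeneity, assume $\|b\|=\|c\|=1$. Coordinates with $b_kc_k=0$ contribute nothing. For the others, put $t_k:=\ln(|c_k|/|b_k|)$. Then
$$|\omega(b,c)|\le\sum_k|b_kc_kt_k|=\sum_k\frac{|b_k|^2+|c_k|^2}2\,\frac{|t_k|}{\cosh t_k}\le\frac1{\sqrt2},$$
because $\cosh t\ge1+t^2/2\ge\sqrt2|t|$.

Part ii) uses the following inequality from [16]: a homogeneous polynomial $F$ of degree $d$ in $\xi$ satisfies $(\mathbb E|F|^2)^{1/2}\le2^{d/2}\,\mathbb E|F|$. For $F=(b'\xi)(c'\xi)$, orthogonality of the monomials gives
$$\begin{aligned}\mathbb E|F|^2&=\sum_{j<k}|b_jc_k+b_kc_j|^2+\sum_j|b_jc_j|^2\\&\ge\frac14\sum_{j,k}|b_jc_k+b_kc_j|^2=\frac12\big(\|b\|^2\|c\|^2+|c^*b|^2\big).\end{aligned}$$
The claim follows with $d=2$. ∎
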